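# Sample complexity of the hidden subgroup problem: short proofs and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hidden subgroup problem ($\mathsf{HSP}$), a function on a finite group labels the cosets of an unknown subgroup, which must be found among given candidates. The main theorem of Ye and Li (2021) states a lower and an upper bound on the number of uniform classical examples needed. The upper bound is $O(\max\{r,\sqrt{Nr}\})$, where $N$ is the largest index and $r$ is the largest rank of a candidate. This upper bound is false in general, so the theorem cannot be proved as stated. We give short, self-contained proofs of the following.

i) The lower bound holds at full strength. The proof counts graphs and uses no information theory.

ii) The upper bound holds for every finite group once $r$ is replaced by a probabilistic version of rank. It holds as stated for nilpotent candidates, and hence over all Abelian groups.

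iii) Over arbitrary finite groups, the optimal bound in terms of $N$ and $r$ is $\Theta(Nr)$ for $N,r\ge5$.

## 1 Introduction

### 1.1 Background

**Hidden subgroup problem.** Since Simon's algorithm [12], $\mathsf{HSP}$ has been a standard source of separations between quantum and classical computation. A classical algorithm learns from collisions: two points $x,y$ have the same label exactly when $x^{-1}y$ lies in the hidden subgroup.

**Sample and query complexity.** A query algorithm chooses the points whose labels it sees, while a sample algorithm receives them at random. Ye and Li [13] studied classical sample algorithms over arbitrary finite groups, and theirs is the closest work to this paper. For generalized Simon's problem, Canonne, Chen and Mestre [1] later showed that the same lower bound holds for adaptive queries.

**Random generation of finite groups.** Collisions supply random elements of the hidden subgroup, so it matters how many random elements generate a group. The rank plus a constant is enough for Abelian and nilpotent groups; see Pak [10], Pomerance [11] and Dong et al. [2]. Kantor and Lubotzky [4], using work of Hall [3], showed that powers of alternating groups behave differently: they can have bounded rank and yet need unboundedly many random generators. Mann [8] and Lubotzky [5] related random generation to the number of maximal subgroups of each index.

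**Motivation.** We look for the shortest route to the main theorem of [13]. Separating the production of collisions from the generation of the subgroup shortens the argument. It also shows where the statement needs correcting.

### 1.2 Problem statement and our results

**Definition 1** ($\mathsf{HSP}$).

> **Given:** A finite group $G$, a family $\mathcal H$ of at least two *candidate* subgroups, and an unknown function $f$ from $G$ to a finite set $V$.
>
> **Promise:** For some $H\in\mathcal H$, we have $f(x)=f(y)$ exactly when $xH=yH$.
>
> **Problem:** Output $H$.

An algorithm receives independent *uniform examples* $(x,f(x))$, with $x$ uniform in $G$. For every $f$ satisfying the promise, it must err with probability at most $\delta$. We fix $0<\delta<1/2$, and all implied constants depend only on $\delta$.

The *rank* $\mathsf r(H)$ is the least size of a generating set of $H$. Put

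$$N_H=\frac{|G|}{|H|},\qquad N=\max_{H\in\mathcal H}N_H,\qquad \mathsf{sr}(\mathcal H)=\max_{H\in\mathcal H}\mathsf r(H).$$

We assume $|V|\ge N$, so that every candidate can occur. Theorem 5 of [13] asserts that the sample complexity is

$$\Omega\left(\max\left\{\min_{H\in\mathcal H}\frac{\log|\mathcal H|}{\log N_H},\ \min_{H\in\mathcal H}\sqrt{N_H\frac{\log|\mathcal H|}{\log N_H}}\right\}\right)\tag{L}$$

and

$$O\left(\max\left\{\mathsf{sr}(\mathcal H),\ \sqrt{N\,\mathsf{sr}(\mathcal H)}\right\}\right).\tag{U}$$

Formula (L) presupposes $G\notin\mathcal H$, since otherwise a denominator vanishes. To correct (U), we use the following parameter.

**Definition 2.** A list of elements of $H\in\mathcal H$ *pins down* $H$ if every candidate containing the list contains $H$. In particular, a generating list pins down $H$. The *random rank* $\rho$ of $\mathcal H$ is the least $t\ge1$ such that, for every $H\in\mathcal H$, a list of $t$ independent uniform elements of $H$ pins down $H$ with probability at least $1/4$.

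**Theorem 3.**

1. *The lower bound (L) holds for every finite group.*
2. *For every instance, $O(\max\{\rho,\sqrt{N\rho}\})$ uniform examples suffice. If all candidates are nilpotent, then $\rho\le\mathsf{sr}(\mathcal H)+2$, and so (U) holds.*
3. *For every instance, $O(N\,\mathsf{sr}(\mathcal H))$ uniform examples suffice. Conversely, for all integers $N,r\ge5$, some instance whose candidates have index $N$ and rank at most $r$ requires at least $Nr/20$ examples. In particular, (U) is false in general.*

The proof of (U) in [13, Section 3.2.1] asserts that $\mathsf r(H)$ uniform elements generate $H$ with probability greater than $1/4$. This already fails for $\mathbb Z_{210}$, where the probability is $48/210$. Whenever the assertion does hold for all candidates, we have $\rho\le\mathsf{sr}(\mathcal H)$. Part 2 therefore covers every instance on which that step is valid.

We also treat the two applications in [13]. In the restricted Abelian problem $\mathsf{rAHSP}$, the group is $\prod_{i=1}^m\mathbb Z_{p_i}^{n_i}$ with each $p_i$ prime. The candidates are the products $\prod_iH_i$ in which $H_i\le\mathbb Z_{p_i}^{n_i}$ has a prescribed rank $k_i$, where $1\le k_i<n_i$. Generalized Simon's problem $\mathsf{GSP}$ is the case $m=1$, with parameters $p,n,k$.

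**Corollary 4.** *For $\mathsf{rAHSP}$, let $N=\prod_ip_i^{n_i-k_i}$, $k=\min_ik_i$ and $\kappa=\max_p\sum_{i:\,p_i=p}k_i$. The sample complexity is $\Omega(\max\{k,\sqrt{Nk}\})$ and $O(\max\{\kappa,\sqrt{N\kappa}\})$.*

**Corollary 5.** *For $\mathsf{GSP}$, $\Theta(\max\{k,\sqrt{kp^{n-k}}\})$ uniform examples are necessary and sufficient.*

Table 1 compares the two proofs.

| Step | Ye and Li [13] | This paper |
|---|---|---|
| Lower bound | Fano's inequality, a sufficient statistic, subadditivity of entropy, a calculus estimate | One counting principle and Markov's inequality |
| Finding collisions | Nested batches, two parameter regimes, two variance computations | One batch and one expected waiting time |
| Recovering $H$ | A subgroup-chain estimate, invalid in general | One union bound |

*Table 1. Ingredients of the proofs.*

Two ideas are retained from [13]: sparse collision patterns reveal little, and the subgroup can be recovered from quotients of colliding points. Counting the possible views of an algorithm is a standard technique, as is the union bound over maximal subgroups [4, 5, 8]. Our counterexample transfers the Kantor–Lubotzky phenomenon to $\mathsf{HSP}$. We know of no earlier statement of part 3.

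### 1.3 Organization

Section 2 fixes notation. Section 3 proves the general lower and upper bounds. Section 4 derives the corollaries and constructs the counterexample, and Section 5 concludes.

## 2 Preliminary

Write $[m]=\{1,\dots,m\}$, and take logarithms to base 2 unless another base is shown. The sampled points are $X_1,X_2,\dots$. The *collision graph* $Y$ of $T$ examples has vertex set $[T]$, with distinct $i,j$ adjacent when $X_iH=X_jH$. An example is a *repeat* if its label has appeared earlier.

We use these textbook facts about finite groups.

- If $H,K\le G$, then $|H:H\cap K|\le|G:K|$.
- A maximal subgroup of a nilpotent group is normal and has prime index. Abelian groups are nilpotent.
- Each alternating group $A_m$ can be generated by two elements. For $m\ge5$ it is simple and non-Abelian.

## 3 General Bounds for HSP

### 3.1 Lower bound

The next theorem is part 1 of Theorem 3, with explicit constants.

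**Theorem 6** (Lower bound). *Let $M=|\mathcal H|$, $n=\min_{H\in\mathcal H}N_H\ge2$ and $\varepsilon=\frac12-\delta$. If $T$ uniform examples suffice, then*

$$T\ge\frac{\log M}{2\log N}\qquad\text{and}\qquad T\ge\sqrt{\frac\varepsilon2\cdot\frac{n\log M}{\log n}}.$$

*Proof.* Choose $H$ uniformly from $\mathcal H$, and label its cosets by a uniformly random injection into $V$. Given $H$ and $X=(X_1,\dots,X_T)$, the observed labels are a uniformly random assignment of distinct values to the components of $Y$. The algorithm could produce such labels itself from $Y$. We may therefore regard its output as a function of $X$, $Y$ and coins $R$, where $(X,R)$ is independent of $H$.

1. *If a set $\mathcal F$ of graphs satisfies $\Pr[Y\notin\mathcal F]<\varepsilon$, then $|\mathcal F|\ge\sqrt M$.*

   With probability greater than $1/2$, the output is correct and $Y\in\mathcal F$. For fixed $(X,R)$, this event requires $H$ to be one of at most $|\mathcal F|$ possible outputs. Hence $|\mathcal F|/M>1/2$, and by integrality $|\mathcal F|\ge(M+1)/2\ge\sqrt M$.

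2. *The first bound.*

   The graph $Y$ is always the equality pattern of a string in $[N]^T$. Item 1 gives $N^T\ge\sqrt M$.

3. *The second bound.*

   Each of the $P=\binom T2$ pairs is an edge with probability at most $1/n$. Put $c=P/(\varepsilon n)$. By Markov's inequality, $Y$ has more than $c$ edges with probability less than $\varepsilon$. Applying item 1 to the graphs with at most $c$ edges gives

   $$\sqrt M\le\sum_{j\le c}\binom Pj\le n^c\sum_{j=0}^P\binom Pjn^{-j}=n^c\Big(1+\frac1n\Big)^P\le n^ce^{\varepsilon c}\le n^{2c}.$$

   The last step uses $e^\varepsilon<2\le n$. Thus $\log M\le4c\log n\le 2T^2\log n/(\varepsilon n)$. ∎

**Remark 7.** One could allow $G\in\mathcal H$ by reading its terms in (L) as $+\infty$. For $|\mathcal H|\ge3$, the bound then follows by discarding $G$. The case $\mathcal H=\{G,H\}$ must be excluded, because $O(1)$ examples reveal whether $f$ is constant.

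### 3.2 Upper bound

**Theorem 8** (Upper bound). *Algorithm 1 solves $\mathsf{HSP}$ with error at most $\delta$ using $O(\max\{\rho,\sqrt{N\rho}\})$ uniform examples.*

Set $q=\lceil\log_{4/3}(2/\delta)\rceil$ and $t=q\rho$.

> **Algorithm 1.**
> 1. Draw $T=\lceil\frac2\delta(t+2\sqrt{Nt})\rceil$ examples.
> 2. For each repeat $(x,f(x))$, record $a^{-1}x$, where $a$ is the first sampled point with that label.
> 3. Return the intersection of all candidates that contain every recorded element.

For the analysis, extend the sample to an infinite sequence, and let $\tau$ be the position of the $t$-th repeat. Every recorded element lies in $H$. The output is therefore $H$ provided that the first $t$ records pin down $H$ and $\tau\le T$. We show that each condition fails with probability at most $\delta/2$.

#### 3.2.1 Correctness Analysis

Condition on the sequence of cosets $X_iH$ and on the first point sampled in each coset. The repeats are then independent and uniform in their cosets, so the records are independent and uniform in $H$.

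Split the first $t$ records into $q$ blocks of length $\rho$. The probability that no block pins down $H$ is at most $(3/4)^q\le\delta/2$.

#### 3.2.2 Complexity Analysis

Condition on the first $t+\lfloor\sqrt{Nt}\rfloor$ examples. If they contain fewer than $t$ repeats, they meet more than $\sqrt{Nt}$ cosets. Each later example then independently falls in one of those cosets with probability at least $\sqrt{Nt}/N$. The expected wait for $t$ such examples is at most $tN/\sqrt{Nt}=\sqrt{Nt}$. Therefore

$$\mathbb E\,\tau\le t+2\sqrt{Nt},$$

and Markov's inequality gives $\Pr[\tau>T]\le\delta/2$. Since $t=O(\rho)$, Theorem 8 follows. ∎

It remains to compare $\rho$ with the ordinary rank.

**Lemma 9.** *Let $r=\mathsf{sr}(\mathcal H)$. Then $\rho\le Nr+2$. If every candidate is nilpotent, then $\rho\le r+2$.*

*Proof.* A list that fails to pin down $H$ lies in $H\cap K$ for some candidate $K\not\supseteq H$. Since $1<|H:H\cap K|\le N$, the list lies in a maximal subgroup of $H$ of some index $d\in\{2,\dots,N\}$.

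Suppose that $H$ has at most $d^{\,b}$ maximal subgroups of each such index $d$. Then $b+2$ uniform elements fail with probability at most

$$\sum_{d\ge2}d^{\,b}\,d^{-(b+2)}=\frac{\pi^2}6-1<\frac34.$$

To find $b$, note that a homomorphism from $H$ is determined by the images of $r$ generators.

- If $H$ is nilpotent, a maximal subgroup of index $d$ is the kernel of a homomorphism $H\to\mathbb Z_d$. There are at most $d^{\,r}$ of these, so $b=r$ works.
- In general, the action on cosets shows that a subgroup of index $d$ is the stabilizer of the point $1$ under a homomorphism $H\to S_d$. There are at most $(d!)^r\le d^{\,Nr}$ of these, so $b=Nr$ works. ∎

We have $\mathsf{sr}(\mathcal H)\ge1$ because $|\mathcal H|\ge2$. Theorem 8 and Lemma 9 thus give part 2 of Theorem 3 and the upper bound in part 3.

**Remark 10.** Known generation theorems, which are not used in Theorem 3, give further cases of Theorem 8. Let $\vartheta(H)$ be the least number of uniform elements that generate $H$ with probability at least $1/e$. Then $\rho\le\max_{H\in\mathcal H}\vartheta(H)$.

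- For solvable $H$, Pak [10] shows $\vartheta(H)\le3.25\,\mathsf r(H)+O(1)$; see also [8]. Hence (U) holds for solvable candidates.
- For every nontrivial $H$, Lubotzky [5] shows $\vartheta(H)\le\mathsf r(H)+2\log\log|H|+O(1)$. Hence (U) always holds with $\mathsf{sr}(\mathcal H)+\log\log|G|$ in place of $\mathsf{sr}(\mathcal H)$.
- If every Sylow subgroup of $H$ has rank at most $s$, Lucchini [6] shows that the expected number of uniform elements needed to generate $H$ is less than $s+3$; see also [7]. By Markov's inequality, (U) always holds if $\mathsf{sr}(\mathcal H)$ is replaced by the largest rank of any subgroup of a candidate.

## 4 Application

### 4.1 Abelian hidden subgroup problem

*Proof of Corollary 4.* Every candidate has index $N$. The graphs of the linear maps $\mathbb Z_{p_i}^{k_i}\to\mathbb Z_{p_i}^{n_i-k_i}$ are distinct choices for $H_i$, so

$$|\mathcal H|\ge\prod_ip_i^{k_i(n_i-k_i)}\ge N^k.$$

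The rank of a finite Abelian group is the largest rank of its Sylow subgroups, so $\mathsf{sr}(\mathcal H)=\kappa$. Now apply parts 1 and 2 of Theorem 3. ∎

For distinct primes we have $\kappa=\max_ik_i$, and this is exactly Corollary 6 of [13]. For repeated primes, the rank estimate used there (Claim 13) fails, as $\mathbb Z_2\times\mathbb Z_2$ shows. In that case we claim the upper bound only with $\kappa$.

### 4.2 Generalized Simon's Problem

*Proof of Corollary 5.* When $m=1$, we have $\kappa=k$ and $N=p^{n-k}$, so the two bounds of Corollary 4 coincide. ∎

### 4.3 Powers of alternating groups

*Proof of the converse in part 3 of Theorem 3.* Given $N,r\ge5$, let $A=A_N$, $k=r-4$ and $U=A^k$. Let $G=A^U$ be the group of all functions $U\to A$ under pointwise multiplication. The candidates are

$$H_u=\{g\in G:\ \text{the permutation } g(u)\text{ fixes the point }N\},\qquad u\in U.$$

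Each has index $N$. They are distinct, because $u$ is the only coordinate at which $H_u$ does not project onto $A$.

We have $H_u\cong A_{N-1}\times A^{U\setminus\{u\}}$. The first factor has rank at most $2$. The second is a quotient of $G$, so it has rank at most $k+2$ by Claim 11 below. Thus $\mathsf r(H_u)\le k+4=r$.

For $N\ge5$ we have $N!/2\ge N^{N/2}$. Indeed, $60>5^{5/2}$, and passing from $N$ to $N+1$ multiplies the right side by less than $\sqrt{e(N+1)}<N+1$. Hence $|\mathcal H|=(N!/2)^k\ge N^{kN/2}$, and the first bound of Theorem 6 gives

$$T\ge\frac{\log|\mathcal H|}{2\log N}\ge\frac{kN}4\ge\frac{Nr}{20}.$$

For $r=5$, at least $N/4$ examples are needed, whereas (U) asserts that $O(\sqrt N)$ suffice. ∎

The remaining claim is the theorem of Maurer and Rhodes [9]. We include its standard commutator proof.

**Claim 11.** *Let $A=A_N$ with $N\ge5$, and let $U=A^k$. The group $A^U$ is generated by the constant functions and the $k$ projections $w\mapsto w_i$. In particular, its rank is at most $k+2$.*

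*Proof.* Let $L$ be the subgroup these functions generate, and fix $u\in U$. For nonempty $S\subseteq U\setminus\{u\}$, put

$$L_S=\{g(u):\ g\in L,\ g=1\text{ on }S\}.$$

Conjugating by constants shows that $L_S$ is a normal subgroup of $A$. We prove $L_S=A$ by induction on $|S|$.

If $S=\{v\}$, choose $i$ with $u_i\ne v_i$. The function $w\mapsto w_iv_i^{-1}$ lies in $L$ and is trivial at $v$ but not at $u$. Since $A$ is simple, $L_{\{v\}}=A$.

If $g$ is trivial on $S$ and $g'$ is trivial on $S'$, their commutator is trivial on $S\cup S'$. So $L_S=L_{S'}=A$ implies $L_{S\cup S'}\supseteq[A,A]=A$.

Taking $S=U\setminus\{u\}$ shows that $L$ contains every function supported at $u$. As $u$ was arbitrary, $L=A^U$. Finally, two constants generate all the constants. ∎

## 5 Conclusion

The lower bound of Ye and Li follows from counting collision graphs. Their upper bound follows from one waiting-time estimate when rank is replaced by random rank. A union bound then recovers the stated form for nilpotent candidates, including the tight result for $\mathsf{GSP}$. For arbitrary finite groups the stated form is false, and the optimal dependence on index and rank is $\Theta(Nr)$ for $N,r\ge5$.
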